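# The smoothed bootstrap: a short proof of the criteria for linear functionals

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Silverman & Young gave two covariance criteria under which kernel smoothing, with or without shrinkage, improves the bootstrap estimate of a linear functional. Both are derived here from one exact identity, without calculating the bias or variance of the smoothed estimate. The kernel is symmetric with a fixed variance matrix, the integrand has two continuous derivatives, and a domination condition is imposed on the remainder which the original argument neglects. An example shows that the criteria can fail if this condition is dropped, even for a bounded and infinitely differentiable integrand.

*Some key words and phrases:* antithetic variate; bootstrap; kernel; linear functional; second difference; smoothed bootstrap.

## 1. INTRODUCTION

### 1.1 The standard and smoothed bootstraps

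The bootstrap of Efron (1979) estimates a functional of an unknown distribution by evaluating it at the empirical distribution. Let $X,X_1,\ldots,X_n$ be independent, with distribution $F$ on $\mathbb R^r$. For the linear functional $A=E\,a(X)$, the bootstrap estimate is the sample mean $\hat A_0=n^{-1}\sum a(X_i)$.

The smoothed bootstrap adds noise to each resampled observation. Let $\xi$ be independent of these variables, with a symmetric density $K$ whose variance matrix is the identity, and put $Z=V^{1/2}\xi$. The positive-definite matrix $V$, typically the variance matrix of $X$, is fixed, as in the theorems of Silverman & Young (1987). A resampled value $x$ is replaced by $Y_h(x,Z)$, where

$$Y_h(x,z)=(x+hz)/(1+\kappa h^2)^{1/2}.$$

Here $\kappa=0$ gives the unshrunk smoothed bootstrap and $\kappa=1$ the shrunk one. In either case the estimate of $A$ is

$$\hat A_h=n^{-1}\sum_{i=1}^n E_Z\,a\{Y_h(X_i,Z)\},\tag{1.1}$$

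where $E_Z$ averages over $Z$ alone. We take it throughout that this estimate exists for small $h$.

### 1.2 Criteria for smoothing

Write $H_a$ for the Hessian matrix of $a$, and define

$$La(x)=\operatorname{tr}\{VH_a(x)\}-\kappa\,x^{\mathrm T}\nabla a(x).$$

In the notation of Silverman & Young (1987), $La$ is $D_Va$ when $\kappa=0$ and $a^*$ when $\kappa=1$. Their Theorems 1 and 2 assert, for these two cases, that some $h>0$ lowers the mean square error if $a(X)$ and $La(X)$ are negatively correlated. De Angelis & Young (1992) review the subject. Hall, DiCiccio & Romano (1989) show that larger gains are possible in problems governed by local properties of $F$, and Kozek & Jersky (2013) treat influence functions which have jumps or whose derivatives do.

The original proof is the closest earlier work and the simplest proof known to us. It expands $a$ in a multivariate Taylor series with a fourth-order remainder, deduces one expansion for the bias and another for the variance, and combines them. These steps are then repeated, with an additional expansion, for the shrunk estimate.

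We keep the representation of $\hat A_h$ as a sample mean, but compare the two estimates directly. Pairing $Z$ with $-Z$ makes $\hat A_h-\hat A_0$ exactly an average of second differences, and the criterion is the cross term in a single square. Shrinkage needs no separate argument, since it merely gives the path $Y_h$ an acceleration at $h=0$. Both devices are classical: the pairing is the antithetic variate of Hammersley & Morton (1956), and expanding the risk about that of an unbiased estimate is familiar from Stein (1981).

The whole proof is in Section 2. Section 3 examines the regularity condition and is not used in the proof.

## 2. LINEAR FUNCTIONALS

Suppose that $a$ has two continuous derivatives, and that $a(X)$ and $La(X)$ have finite variances, as they must for their correlation to be defined. Let

$$Q_h(x,z)=h^{-2}\,[\,a\{Y_h(x,z)\}-2a(x)+a\{Y_{-h}(x,z)\}\,].$$

As $h\to0$, this second difference quotient tends to the second derivative of $h\mapsto a\{Y_h(x,z)\}$ at zero, which we call $Q_0(x,z)$. To take this limit under the integral signs, we assume that there are $\delta>0$ and a measurable function $G$ with

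$$|Q_h-Q_0|\le G\quad(0<h<\delta),\qquad E\,[\{E_ZG(X,Z)\}^2]<\infty.\tag{2.1}$$

Silverman & Young state no such condition, but rely on one when they integrate and square their Taylor remainder. The part of that remainder which survives integration against a symmetric kernel is $\frac12h^2(Q_h-Q_0)$. They treat it as $O(h^4)$ under the integral signs, whereas (2.1) asks only for $O(h^2)$.

**THEOREM 1**

*Let $\kappa$ be 0 or 1, and make the assumptions above. If $\operatorname{cov}\{a(X),La(X)\}<0$ then, for each $n$,*

$$\mathrm{MSE}(\hat A_h)<\mathrm{MSE}(\hat A_0)$$

*for all sufficiently small $h>0$.*

**Proof**

Put $q_h(x)=E\,Q_h(x,Z)$ and $\bar q_h=n^{-1}\sum q_h(X_i)$. Since $Z$ is symmetric, $Y_h(x,Z)$ and $Y_{-h}(x,Z)$ have the same distribution, so (1.1) reads

$$\hat A_h=\hat A_0+\tfrac12h^2\,\bar q_h .$$

Subtract $A$, square and take expectations. Because $\hat A_0$ is unbiased and the $X_i$ are independent,

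$$\mathrm{MSE}(\hat A_h)-\mathrm{MSE}(\hat A_0)=n^{-1}h^2\operatorname{cov}\{a(X),q_h(X)\}+\tfrac14h^4E(\bar q_h^{\,2}).\tag{2.2}$$

At $h=0$ the path $Y_h(x,z)$ has position $x$, velocity $z$ and acceleration $-\kappa x$. By the chain rule,

$$Q_0(x,z)=z^{\mathrm T}H_a(x)z-\kappa\,x^{\mathrm T}\nabla a(x),$$

and so $q_0=La$. By (2.1) and dominated convergence, first in $Z$ and then in $X$, we have $q_h(X)\to La(X)$ in mean square. Thus the covariance in (2.2) has a negative limit, while $E(\bar q_h^{\,2})\le E\{q_h(X)^2\}$ stays bounded. Hence (2.2) is negative for small $h>0$. ∎

The cases $\kappa=0$ and $\kappa=1$ are the two theorems of Silverman & Young, for every dimension and sample size. Condition (2.1) was used only to obtain the mean square convergence of $q_h(X)$. One could instead read their tacit assumption as saying that the remainder, after integration against $K$, is $O(h^4)$ in $L^2(F)$. That convergence is then immediate, so the proof covers this reading too.

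The identity (2.2) also controls the dependence on $n$. Under the hypotheses of Theorem 1, its right side is at most $-\gamma h^2/n+Ch^4$ for $0<h<h_0$, where the positive constants $\gamma$, $C$ and $h_0$ do not involve $n$. There is therefore a single $c>0$ such that smoothing helps whenever $0<h<cn^{-1/2}$.

As an illustration, let $F$ be normal with mean zero, variance matrix $V$ and density $f$. Take $K$ normal, $\kappa=1$, and $a$ a nonconstant polynomial; Section 3.1 shows that (2.1) holds. Since $fLa=\operatorname{div}(fV\nabla a)$, the usual integration by parts for the Ornstein–Uhlenbeck operator gives

$$\operatorname{cov}\{a(X),La(X)\}=-E\{\nabla a(X)^{\mathrm T}V\nabla a(X)\}<0 .$$

A little shrunk smoothing therefore helps for every such polynomial. For $r=1$ and $a(x)=x^6$ the covariance is $-36V\,EX^{10}=-34020V^6$, the value found by Silverman & Young.

## 3. THE DOMINATION CONDITION

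### 3.1 Some sufficient conditions

Condition (2.1) is easily checked in the usual cases. Put $\phi(t)=a\{Y_t(x,z)\}$. Then

$$Q_h=\int_{-1}^1(1-|u|)\,\phi''(uh)\,du,$$

so we may take $\delta=1$ and $G=2\sup_{|t|\le1}|\phi''(t)|$. Moreover,

$$\phi''(t)=(Y_t')^{\mathrm T}H_a(Y_t)Y_t'+(Y_t'')^{\mathrm T}\nabla a(Y_t),$$

and for $|t|\le1$ each of $|Y_t|$, $|Y_t'|$ and $|Y_t''|$ is at most a constant multiple of $|x|+|z|$. It follows that (1.1) exists and (2.1) holds in each of the following cases.

(i) Both $F$ and $K$ have bounded support. Then $G(X,Z)$ is bounded.

(ii) There is no shrinkage and $H_a$ is bounded. Then $Y_t'=z$ and $Y_t''=0$, so $G$ is at most a multiple of $|z|^2$.

(iii) For some $m\ge2$, $\|H_a(y)\|$ is at most a multiple of $(1+|y|)^{m-2}$, and $E|X|^{2m}$ and $E|Z|^m$ are finite. Then $|\nabla a(y)|$ is at most a multiple of $(1+|y|)^{m-1}$, and $G$ is at most a multiple of $(1+|x|+|z|)^m$.

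### 3.2 Failure of the criteria without domination

It might be hoped that smoothness of $a$ and finiteness of all the mean square errors would make a condition such as (2.1) unnecessary. The next theorem shows that they do not.

**THEOREM 2**

*Let $r=1$ and let $K$ be standard normal. There are a density with mean zero and finite variance $V$, and a bounded infinitely differentiable function $a$, with the following property. For both values of $\kappa$, the variables $a(X)$ and $La(X)$ have finite variances and negative covariance, yet $\mathrm{MSE}(\hat A_h)>\mathrm{MSE}(\hat A_0)$ for every $n$ and every $h>0$.*

**Proof**

Let $X=\pm(N+10^{-N}U)$, where $\operatorname{pr}(N=k)=2^{-k}$ for $k\ge1$, $U$ is uniform on $(-1,1)$, the two signs are equally likely, and the three choices are independent. Then $E|X|=2$ and $6<V<7$.

Choose an even, infinitely differentiable function $b$ with values in $[0,1]$. Let it vanish within distance $10^{-k}$ of $\pm k$ for each $k\ge1$, and equal 1 outside the intervals of twice these radii about the same points. Put

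$$a(x)=\sin x+1000\,b(x).$$

Almost surely $a$ agrees with the sine function near $X$. Hence $A=0$, and $La(X)=-V\sin X-\kappa X\cos X$ has finite variance. Since $\sin^2X\ge\frac12$ when $N=1$,

$$\operatorname{cov}\{a(X),La(X)\}\le-V\,E\sin^2X+\tfrac12E|X|\le-\tfrac32+1<0 .$$

Fix $h>0$, and let $u(x)=E\sin Y_h(x,Z)$ and $v(x)=E\,b\{Y_h(x,Z)\}$. As $u$ is odd and $v$ is even, $u(X)$ has mean zero and is uncorrelated with $v(X)$. Therefore

$$n\,\mathrm{MSE}(\hat A_h)\ge E\{u(X)^2\}+10^6E\{v(X)^2\},\qquad n\,\mathrm{MSE}(\hat A_0)=E\sin^2X.\tag{3.1}$$

Put $t=\min(1,h)$ and $s=(1+\kappa h^2)^{1/2}$, so that $0\le s-1\le ht$ and $h/s\ge t/\sqrt2$. We have

$$E|Y_h(X,Z)-X|\le(s-1)E|X|+hE|Z|\le5h,$$

and consequently

$$E\sin^2X-E\{u(X)^2\}\le\min(1,10h)\le10t.\tag{3.2}$$

To bound $v$ from below, choose the integer $k\ge1$ with $10^{1-k}\le t<10^{2-k}$, and suppose that $|x-k|\le10^{-k}$. Then

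$$xt\le(k+0.1)\min(1,10^{2-k})\le2.1<V^{1/2}.$$

On the event $Z>V^{1/2}$, whose probability exceeds $0.15$, we therefore have $hZ>(s-1)x$, that is, $Y_h(x,Z)>x$.

The set of $y>x$ with $b(y)\ne1$ has length at most $4\sum_{j\ge k}10^{-j}\le4t/9$. Also $Y_h(x,Z)$ is normal with variance at least $3t^2$, so its density is less than $1/(4t)$. It follows that $v(x)\ge0.15-1/9>1/30$.

Finally, the event $|X-k|\le10^{-k}$ has probability $2^{-k-1}\ge10^{-k}>t/100$. Thus

$$10^6E\{v(X)^2\}>10^6\,t/90000>10t,$$

and the result follows from (3.1) and (3.2). ∎
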